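# Three Pursuers Capture an Evader in a Planar Domain of Bounded Diameter in Time Logarithmic in the Number of Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the turn-based pursuit-evasion game with unit speeds and full information, in a compact planar domain with rectifiable boundary, $k$ obstacles and intrinsic diameter at most $D$. For piecewise analytic domains, Beveridge and Cai gave a three-pursuer strategy with capture time $O(kD+D^2)$. We replace the linear dependence on $k$ by a logarithmic one, without adding a pursuer. First, three pursuers can come within distance $\rho\in(0,1]$ of the evader in $O(\rho^{-1}D^2\log(k+2))$ turns. Second, they can achieve colocation in $(2D)^{O(D)}\log(k+2)$ turns. For every fixed $D\ge12$, the dependence on $k$ is optimal.

## 1 Introduction

Pursuers $p_1,p_2,p_3$ and an evader $e$ occupy points of a domain $\mathcal D$ with shortest-path metric $d$. The pursuers choose their positions first. In each turn, every pursuer moves a distance of at most 1, and then the evader does the same. All positions are known to all players. The evader is *captured* when $d(p_i,e)=0$ for some $i$.

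Throughout, $\mathcal D$ is a compact connected region of the plane bounded by $k+1$ disjoint rectifiable Jordan curves. It therefore has $k$ obstacles. The number $D\ge1$ is an upper bound on its diameter in the metric $d$. This class contains the piecewise analytic domains of Beveridge and Cai [4], whose main theorem gives three pursuers a capture time of $O(kD+D^2)$.

Their strategy eliminates obstacles one at a time. It is natural to try to halve the number of obstacles in the evader's territory instead. The difficulty is that two pursuers are occupied in holding the territory, while a balanced cut generally consists of two further shortest paths. Our first result overcomes this when the capture radius is positive.

**Theorem 1.1.** *For $0<\rho\le1$, three pursuers in $\mathcal D$ can achieve $d(p_i,e)\le\rho$ for some $i$ within $O(\rho^{-1}D^2\log(k+2))$ turns.*

This strategy guards paths that are only nearly shortest, and an evader can cross such a path without ever being colocated with its guard. Our main result shows that the logarithmic dependence nevertheless holds for exact capture.

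**Theorem 1.2.** *There is an absolute constant $C$ such that three pursuers can capture the evader in $\mathcal D$ within $(2D)^{CD}\log(k+2)$ turns.*

A simple example shows that the logarithm is needed in both theorems.

**Proposition 1.3.** *For $D\ge12$ and $k\ge32$, there is a polygonal domain with at most $k$ obstacles and diameter at most $D$ in which the evader stays at distance more than $1/2$ from three pursuers for $\Omega(D\log k)$ turns.*

Thus the worst-case capture time of three pursuers is $\Theta(\log k)$ for each fixed $D\ge12$. The price in Theorem 1.2 is its dependence on $D$: it improves on $O(kD+D^2)$ only when $k$ exceeds a threshold of the form $(2D)^{O(D)}$. For fixed $\rho$, the bound in Theorem 1.1 is smaller as soon as $k/\log k\gg D$.

The idea behind Theorem 1.2 is that a long family of nested loops must bunch together at a few narrow necks. The pursuers try to jump over many loops at once. If the attempt fails, two of them are ahead of the evader in the race to the two necks on either side of him, and this traps him in a small part of the territory.

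### 1.1 Related Work

Guarding shortest paths in rotation goes back to Aigner and Fromme [2], who proved that three cops win on a planar graph. Bhadauria, Klein, Isler and Suri [5] carried the method to polygons with holes, and Beveridge and Cai [4] carried it to piecewise analytic domains. Abrahamsen, Holm, Rotenberg and Wulff-Nilsen [1] treat rectifiable boundaries in continuous time, using up to $2k$ cuts. Mohar [11] shows that three cops can approach the robber arbitrarily closely on any compact geodesic surface of genus zero.

Faster three-pursuer strategies are due to Pisantechakool and Tan [12] for planar graphs and to Zhou et al. [13] for planar arenas. To our knowledge, all previous three-pursuer bounds grow at least linearly with the number of vertices or obstacles, even when the diameter is fixed.

Several of our tools have precedents.

- Splitting by fundamental cycles of a shortest-path tree is due to Lipton and Tarjan [10].
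- Lehner [9] bisects between geodesics with a common root in his work on toroidal graphs.
- Our Guarding Lemma is close to the wide shadows of [8].
- Following the evader at a fixed offset is a feature of the rook strategy of Noori and Isler; see [3].
- The recursion in Lemma 4.1 resembles the proof of the sunflower lemma [7].

We use one earlier pursuit result, namely [4, Theorem 1.1]: *in a compact CAT(0) space $Y$, one pursuer captures the evader in $O(\operatorname{diam}(Y)^2+1)$ turns.*

### 1.2 Preliminaries

We write $x_+=\max(x,0)$, and $d_X$ for the path metric of a subspace $X$. During a move, the evader travels along a *route* of length at most 1. Whenever a pursuer can capture him, she does so. All our upper bounds hold from arbitrary initial positions.

**Lemma 1.4.** *It suffices to prove Theorems 1.1 and 1.2 for a polygonal domain $P$ and an evader who travels along the edges of a triangulation $G$ of $P$, where any two vertices are within distance $2D$ in $G$.*

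*Proof.* Nearby points of $\mathcal D$ are joined by short paths: follow the segment between them, with detours along the boundary. So $d$ is continuous, and $(\mathcal D,d)$ is a compact geodesic space.

Fix a point in each complementary component of $\mathcal D$ in the sphere. Cover $\mathcal D$ by finitely many small squares in general position, each meeting $\mathcal D$. Fill every complementary component of their union that contains no fixed point. This gives a polygonal domain $P\supset\mathcal D$ with $k$ obstacles.

As the squares shrink, $P$ eventually misses any given compact set disjoint from $\mathcal D$. Every point of $P$ is then joined to $\mathcal D$ by a short path in $P$: head for the nearest point of $\mathcal D$ until a square is met, and finish inside that square. Moreover $d_P\to d$ uniformly on $\mathcal D\times\mathcal D$, by Arzelà–Ascoli and lower semicontinuity of length. So for any $\delta>0$, we can arrange a correspondence between $P$ and $\mathcal D$ that changes distances by at most $\delta$.

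Choose a $\delta$-net of $P$ containing its vertices. Draw a shortest path between each pair of net points, and extend the drawing to a triangulation $G$ without further vertices. Then $G$ preserves distances between net points, and its vertices are within $2\operatorname{diam}(P)$ of each other.

Let a simulated evader in $G$ chase the net point corresponding to the real evader. Let the real pursuers chase the points corresponding to the simulated pursuers. Each lag grows by $O(\delta)$ per turn, so a strategy lasting $T$ turns transfers with error $O(T\delta)$. Our bounds on $T$ do not depend on $\delta$.

Finally, consider the least distance to the evader that the pursuers can guarantee within $T$ turns in $\mathcal D$. It is given by finitely many alternating minima and maxima over unit balls. These balls are compact and vary continuously, so all the extrema are attained. We may therefore let $\delta\to0$. ∎

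In each of the $k+1$ complementary components of $P$, place a *hub*, joined to all boundary vertices of that component by edges of length $D$. This extends $G$ to a triangulated sphere $\Sigma$. From now on, points, paths and distances refer to its 1-skeleton. Every edge is a shortest path, and the diameter is at most $\Delta=4D$. Put $H=4\Delta$.

The inclusion $G\to P$ extends to a 1-Lipschitz map on this 1-skeleton, by sending the hubs anywhere. So the pursuers may pretend to move in $\Sigma$.

**Lemma 1.5 (Guarding Lemma).** *Let $\Pi$ be a path parametrized by arclength on $[0,\ell]$. Let $\psi$ take values in $[0,\ell]$ and be 1-Lipschitz along the routes available to the evader. A pursuer on $\Pi$ can reach the shadow $\Pi(\psi(e))$ within $\ell+1$ turns, and then return to it in every turn.*

*Let $x$ be her parameter, and let $d^*(e,z)$ be the infimum length of an available path from $e$ to $z$. If*
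$$|x-\psi(z)|\le d^*(e,z)+\kappa$$
*holds after one of her moves, where $\kappa\ge0$, then it holds after all later ones.*

*Proof.* After the evader moves to $e'$, she moves as far as possible toward $\psi(e')$. If she arrives, the inequality follows from the Lipschitz property. Otherwise, say $\psi(e')>x'=x+1$.

- If $\psi(z)\ge x'$, the left side has dropped by 1 and the right side by at most 1.
- If $\psi(z)<x'$, then $x'-\psi(z)\le\psi(e')-\psi(z)\le d^*(e',z)$.

The shadow cannot pass her without coming within her reach. So she moves in one direction until she arrives. ∎

If $\psi(\Pi(x))=x$ for all $x$, a pursuer on the shadow *guards* $\Pi$. Should the evader touch $\Pi$ after travelling $\tau$, she is within $\tau+(1-\tau)$ of his destination and captures him. A shortest path from $u$ is guarded using $\psi=\min(d(u,\cdot),\ell)$. The second part of the lemma lets a guard change shadow functions without losing her protection of the path.

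A *diagram* is a finite, connected, simply connected plane complex that is mapped cell by cell to $\Sigma$, injectively on its interior. It may be pinched or have free edges, and we may mark points inside edges as vertices. Following a shortest path of $\Sigma$ shows that every point of a diagram is within $\Delta$ of its boundary. The *weight* of a diagram is the number of hubs in its interior.

**Lemma 1.6.** *If two pursuers confine the evader to the interior of a diagram of weight zero and perimeter $O(D)$, the third captures him in $O(D^2)$ turns.*

*Proof.* Take the cells of the diagram that come from $P$, including the flat triangles. Let $Y$ be the component containing the evader. A simple loop in $Y$ encloses no hub, so $Y$ is simply connected. Every cycle in a vertex link has length $2\pi$. Hence $Y$ is CAT(0), by the link condition and the Cartan–Hadamard theorem [6, Chapters II.4–II.5].

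Each hub on the boundary contributes $2D$ to the perimeter. So $Y$ meets the boundary in $O(1)$ paths of length $O(D)$. Every point of $Y$ is within $D$ of one of them, and $Y$ is connected, so $\operatorname{diam}(Y)=O(D)$. Now apply [4, Theorem 1.1]. ∎

A *territory* is a diagram $R$ that is a closed disc, bounded by two shortest paths of $R$ from a *corner* $u$ to a common endpoint, and in which $f=d_R(u,\cdot)$ is at most $H$. The pursuers *hold* $R$ if two of them guard these paths and the evader is inside. The complement of an open triangle of $\Sigma$ is a territory, and it can be held after $O(D)$ turns.

Fix a shortest-path tree of $R$ rooted at $u$ that contains all but one of the boundary edges. Each non-tree edge $xy$ contains a *tip*, the point at which the paths from $u$ through $x$ and through $y$ have equal length. These two paths enclose a *fundamental disc* $F_{xy}$. It is again a territory, with its corner where the paths part.

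Let $xyz$ be the triangle of $F_{xy}$ on the edge $xy$. The *children* of $F_{xy}$ are $F_{xz}$ and $F_{zy}$, omitting either one that would belong to a tree edge.

**Lemma 1.7.** *If the pursuers hold $F_{xy}$, then within $O(D)$ turns they capture the evader or hold one of its children.*

*Proof.* The free pursuer guards the tree path to $z$. The evader is now confined to one child by two guarded tree paths. Their guards use Lemma 1.5 to extend these paths to the tip of that child. ∎

Suppose $R$ has weight $w\ge1$. The fundamental discs of weight greater than $w/2$ form a chain
$$R=F_0\supset F_1\supset\dots\supset F_n,$$
each a child of the previous one. Let $v_j$ be the tip of $F_j$. Let $\Pi_j^-$ and $\Pi_j^+$ be the left and right paths from $u$ to $v_j$, with common length $\ell_j\le H$.

Remove the interior of $F_n$, and slit $R$ along the tree path from $u$ to $F_n$, so that $u$ has two copies $u^-$ and $u^+$. The *lanes* $\Pi_j=\Pi_j^-\cup\Pi_j^+$ become simple, non-crossing paths from $u^-$ to $u^+$, which may overlap. The *strip* $A[s,t]$ is the diagram between $\Pi_s$ and $\Pi_t$. Its weight is less than $w/2$.

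The band of triangles joining the successive tips divides $A[s,t]$ into a *left part* and a *right part*. These meet only at $v_s,\dots,v_t$. Every point of the left part is reached from $u^-$, within that part, by a path along which $f$ increases. The same holds on the right.

## 2 Pursuit with a Positive Capture Radius

In this section $\delta=\rho/2$, and the game ends when a pursuer comes within $\rho$ of the evader.

For a strip $A[s,t]$, put $m=\min_{s<j<t}\ell_j$, with $m=\infty$ if $t=s+1$. An index $i\in[s,t]$ is *short* if $\ell_i\le m+\delta$. For such an index, let
$$\varphi_i=\pm(\min(\ell_i,m)-f)_+,$$
with the minus sign on the left part, and the plus sign on the right part and inside $F_t$.

This function vanishes at $v_i$ and at every $v_j$ with $s<j<t$. So it is 1-Lipschitz along routes in the strip that avoid the boundary lanes other than $\Pi_i$. When $i=s$, it is also 1-Lipschitz along all routes in $F_s$ that avoid $\Pi_t^-$.

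A pursuer *patrols* $\Pi_i$ by occupying its point at signed distance $\varphi_i(e)$ from $v_i$. On the lane, $\varphi_i$ is within $\delta$ of this signed distance. So she ends the game if the evader touches the lane. By Lemma 1.5 with $\kappa=\delta$, a guard of one half of $\Pi_i$ can start patrolling within $O(D)$ turns. If the evader touches her half in the meantime, she comes within $2\delta$ of him.

**Lemma 2.1.** *Suppose the pursuers hold $F_s$, and both $s$ and $t$ are short for $A[s,t]$. Within $O(D)$ turns, either the game ends, or they hold $F_t$, or two patrols confine the evader to $A[s,t]$.*

*Proof.* The free pursuer guards $\Pi_t^-$. The guard of $\Pi_s^+$ then starts patrolling $\Pi_s$. This releases the guard of $\Pi_s^-$, who goes to guard $\Pi_t^+$. If the evader is now inside $F_t$, we are done. Otherwise he is in the strip, and she starts patrolling $\Pi_t$. ∎

**Proof of Theorem 1.1.** We describe a phase that starts with a held territory of weight $w\ge1$ and halves the weight.

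Select the indices $j$ at which $\lfloor\ell_j/\delta\rfloor$ is a strict record minimum, reading from the left or from the right. There are $O(D/\delta)$ of them, including $0$ and $n$. Any two consecutive ones are short for the strip between them, so we apply Lemma 2.1 to these pairs in order. If the pursuers reach $F_n$, Lemma 1.7 ends the phase.

Otherwise two patrols confine the evader to a strip $A[s,t]$, of weight $w'$ say. Suppose $w'>0$ and $t>s+1$. List $s$, $t$ and the short indices between them. Let $j$ be the last listed index such that $A[s,j]$ has weight at most $w'/2$, and let $j'$ be the next one.

A free pursuer patrols $\Pi_j$, which releases another pursuer. If necessary, the released pursuer then patrols $\Pi_{j'}$. After this *round* of $O(D)$ turns, two patrols confine the evader to $A[s,j]$, $A[j',t]$ or $A[j,j']$. In the first two cases the weight has halved. In the third, $m$ has increased by more than $\delta$. Note that $m$ never decreases.

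Repeat until $w'=0$ or $t=s+1$. If $w'=0$, apply Lemma 1.6. If $t=s+1$, the evader is in the child of $F_s$ other than $F_{s+1}$. Each of the two tree paths bounding this child lies in one of the patrolled lanes. The pursuers replace the patrols, one at a time, by guards on the two sides of the child. They then hold a territory of weight less than $w/2$.

There are $O(\log(k+2))$ phases, and $O(\log(k+2))$ weight-halving rounds in the whole game. The rest of each phase takes $O(D^2/\delta)$ turns. Lemma 1.6 finishes the game. ∎

## 3 Necks and Traps

We return to exact capture. Fix the constants
$$\mu=10^{-1},\qquad\nu=10^{-3},\qquad\varepsilon=10^{-6},\qquad\Lambda=10H.$$

Our first lemma says that a pursuer with a head start toward a point protects a whole neighborhood of it. Let $\lambda\ge0$ be 1-Lipschitz along the evader's routes, and let $0<\eta<1$. A pursuer at $p$ who is about to move *watches $z$ with margin $\eta$* if
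$$d(p,z)\le1-\eta+\lambda(e).$$
She can then move to a point $p'$ with $d(p',z)\le(\lambda(e)-\eta)_+$.

**Lemma 3.1.** *Suppose she cannot capture at once, and moves to any such $p'$. Then she watches $z$ again in the next turn. Moreover, she captures the evader if his next route contains a point $y$ with $\lambda(y)\le\eta/4$ and $d(y,z)\le\eta/4$.*

*Proof.* The first claim holds because $\lambda(e)$ drops by at most 1. Since she could not capture, $\lambda(e)+d(e,z)>\eta$. So the length $\tau$ of his route up to $y$ satisfies $\tau\ge\eta/4$, as well as $\tau\ge\lambda(e)-\eta/4$. Therefore $d(p',y)\le(\lambda(e)-\eta)_++\eta/4\le\tau$. ∎

Next, we turn two watched exits into a held territory.

**Lemma 3.2 (Trap Lemma).** *Let $K$ be a diagram of perimeter at most $6\Delta$, and let $z_1,z_2\in\partial K$. Write $B_i(r)$ for the closed $d_K$-ball of radius $r$ about $z_i$. Suppose that:*

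*(a) the evader is in $K$, and every path in $K$ from him to $\partial K$ that avoids $B_1(2\varepsilon)\cup B_2(2\varepsilon)$ is longer than $\Lambda-1$;*

*(b) for $i=1,2$, pursuer $p_i$ watches $z_i$ with margin $\nu/4$ and $\lambda=d_K(\cdot,z_i)$.*

*Then within $O(D)$ turns, the pursuers capture him or hold a territory contained in $K$.*

*Proof.* Choose $a\in\partial K$ equidistant from $z_1$ and $z_2$. All of $K$ is within $\Delta+3\Delta=H$ of $a$.

Consider a shortest path from $a$ to a boundary point. Its points in the two $2\varepsilon$-balls lie in a subpath of length at most $4\varepsilon$, and this subpath lies in the union of the two $4\varepsilon$-balls. This proves:

(∗) *Any point of such a path outside the $4\varepsilon$-balls is joined to $\partial K$ by a path of length at most $H$ that avoids the $2\varepsilon$-balls.*

The evader is outside the $4\varepsilon$-balls, or else he is captured. Take a shortest-path tree of $K$ rooted at $a$. The fundamental discs of the non-tree boundary edges cover all faces of $K$. So he lies in one such disc $R'$, which is a territory enclosed by two shortest paths $N,S$ from $a$ to some $b\in\partial K$. By (a) and (∗), he is in its interior.

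At least one of $N,S$ meets a $2\varepsilon$-ball. Otherwise both balls would miss $R'$, and a path from the evader to $\partial R'$ and on to $b$ would contradict (a). Say $x\in S\cap B_1(2\varepsilon)$.

Pursuers $p_1,p_2$ walk to $z_1,z_2$ and wait there, while $p_3$ goes to guard $N$. This takes at most $2H$ turns. During that time, Lemma 3.1 keeps the evader out of the $4\varepsilon$-balls. By (a) and (∗), he cannot reach $N\cup S$, so he is still inside $R'$. On the pursuers' turn, he is also at distance more than 1 from $z_1$.

Now $p_1$ steps to $x$, and $p_2$ stays at $z_2$. Consider a path from the evader to a point $y\in S$ that avoids $B_2(4\varepsilon)$.

- If it meets $B_1(4\varepsilon)$, its length is at least $(1-4\varepsilon)+(d_K(x,y)-6\varepsilon)\ge d_K(x,y)$.
- If not, prepend his trajectory so far and append the path from (∗). By (a), its length exceeds $\Lambda-1-3H\ge d_K(x,y)$.

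So the inequality of Lemma 1.5 holds on all of $S$ with $\kappa=0$. Thus $p_1$ can move to the shadow on $S$ given by $d_K(a,\cdot)$, protecting $S$ throughout. This shadow function is 1-Lipschitz on all of $K$. Hence $p_1$ and $p_3$ now hold $R'$, and $p_2$ is released. ∎

We now describe where such traps occur. A *neck* of a strip $A=A[\alpha,\beta]$ is a simple path in $A$ of length at most $\varepsilon$ from $\Pi_\alpha$ to $\Pi_\beta$, meeting these lanes only at its ends. It may be a single point. A *neck system* consists of $\{u^-\}$, $\{u^+\}$ and possibly further necks, each further neck being at $d_A$-distance more than $\varepsilon$ from all the others. A path in $A$ is *clear* if it stays at distance more than $\varepsilon$ from every neck.

Let $\ell_*=\min_{\alpha\le j\le\beta}\ell_j$. An index $j$, or its lane, is *low* if $\ell_j\le\ell_*+\varepsilon$.

**Definition.** A pair $s<t$ is a *buffered jump* if there are indices $\alpha\le s$ and $\beta\ge t$, and a neck system of $A=A[\alpha,\beta]$, such that:

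- $\alpha,s,t,\beta$ are all low;
- every clear path from $A[s,t]$ to $\partial A$ is longer than $\Lambda$.

Fix such data for the rest of this section, and write $X=A[s,t]$. Let $\gamma_0,\gamma_1,\dots$ be the necks in order from $u^-$ to $u^+$, and let $z_j$ be the end of $\gamma_j$ on $\Pi_\alpha$. The *sector* $K_j$ is the diagram between $\gamma_j$ and $\gamma_{j+1}$.

We need a coordinate along $A$. The function $\varphi_0=\pm(\ell_*-f)_+$, with the minus sign on the left part, is 1-Lipschitz on $A$ and nondecreasing along each lane. Put $\theta_j=\varphi_0(z_j)$ and $I_j=[\theta_j-\varepsilon,\theta_{j+1}+\varepsilon]$. Every lane meets every neck. So the points of $K_j$ that lie on a lane or a neck have $\varphi_0\in I_j$. The paths from $u^\pm$ along which $f$ increases show that left points of $K_j$ have $\varphi_0\ge\theta_j-\varepsilon$, and right points have $\varphi_0\le\theta_{j+1}+\varepsilon$.

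To obtain the remaining bounds, we truncate $f$. Define $g$ on $R$ by
$$g=\begin{cases}\min(f,\ \ell_*+\theta_{j+1}+\varepsilon)&\text{on }K_j,\text{ if }\theta_{j+1}+\varepsilon<0,\\ \min(f,\ \ell_*-\theta_j+\varepsilon)&\text{on }K_j,\text{ if }\theta_j-\varepsilon>0,\\ f&\text{elsewhere.}\end{cases}$$
Then $g=f$ on all lanes and necks, so $g$ is 1-Lipschitz on $R$. In this section, the shadow on $\Pi_i^\pm$ is the point at distance $\min(g(e),\ell_i)$ from $u$. By Lemma 1.5, guards can switch between $f$ and $g$ in $O(D)$ turns.

Put $h=(\ell_*-g)_+$ on $R$, and $\varphi=\pm h$ on $A$, with signs as before. Then $\varphi$ is 1-Lipschitz and $\varphi(K_j)\subset I_j$. The shadow on $\Pi_i^\pm$ has coordinate $\pm h(e)$. Along a low lane, $\varphi$ increases at unit speed except on an arc of length at most $2\varepsilon$ around the tip. Hence
$$d(p,z_j)\le|\varphi(p)-\theta_j|+4\varepsilon\qquad\text{for every }p\text{ on a low lane.}\tag{1}$$

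**Lemma 3.3.** *Every sector $K_j$ has perimeter at most $6\Delta$. If the evader is in $K_j$, and is in $X$ or joined to $X$ by a clear path of length at most 1, then condition (a) of the Trap Lemma holds for $K_j,z_j,z_{j+1}$.*

*Proof.* Suppose $\theta_{j+1}-\theta_j>2\Delta+4\varepsilon$. A point of $\Pi_s$ with the midway coordinate is then more than $\Delta+\varepsilon$ from every neck. A shortest path from it to $\partial A$ is clear and has length at most $\Delta$, which is impossible. So the perimeter is at most $4\Delta+18\varepsilon$.

A point of $K_j$ within $\varepsilon$ of some neck is within $2\varepsilon$ of $z_j$ or $z_{j+1}$ in $K_j$. So a path as in (a) is clear and ends on $\partial A$. The claim now follows from the definition of a buffered jump. ∎

We say the evader is *trapped* if he can be captured at once, or if the Trap Lemma applies to a sector.

**Lemma 3.4 (Pincer Lemma).** *Let $\sigma$ be a sign. Suppose the evader has just moved to $e\in X$, with $|\varphi(e)-\sigma h(e)|\le3\nu$. Suppose one pursuer has been guarding $\Pi_s^\sigma$, and another is within $1-\mu$ of the new shadow on $\Pi_t^\sigma$. Then he is trapped.*

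*Proof.* Let $e\in K=K_j$. Let the guard be at $q$ and the other pursuer at $p$. For $z\in\{z_j,z_{j+1}\}$, inequality (1) gives
$$d(p,z)\le1-\mu+3\nu+4\varepsilon+d_K(e,z).$$
So $p$ can watch either of these points. She captures the evader if $d_K(e,z)\le\mu/4$ for either one, so assume both distances exceed $\mu/4$.

We have $|\varphi(q)-\varphi(e)|\le1+3\nu$. Suppose $\varphi(q)\le\varphi(e)$. Since $\varphi(e)\ge\theta_j-\varepsilon$,
$$d(q,z_j)\le\max\bigl(1+3\nu+\varepsilon,\ d_K(e,z_j)\bigr)+4\varepsilon\le1-\nu+d_K(e,z_j).$$
So $q$ watches $z_j$, and $p$ watches $z_{j+1}$. If $\varphi(q)>\varphi(e)$, the two points exchange roles. Lemma 3.3 supplies the other hypotheses of the Trap Lemma. ∎

The next lemma replaces Lemma 2.1 for exact capture.

**Lemma 3.5.** *Suppose the pursuers hold $F_s$, and $s<t$ is a buffered jump. Within $O(D)$ turns they capture the evader, or hold $F_t$, or hold a territory of weight less than $w/2$.*

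*Proof.* Sectors have weight less than $w/2$, so it suffices to trap the evader or to hold $F_t$. Let $p_1$ guard $\Pi_s^+$ and $p_2$ guard $\Pi_s^-$. Call an evader move *slow* if it increases $g$ by at most $1/2$. Any $2H+1$ consecutive moves include a slow one.

*The left side.* Using Lemma 1.5, $p_3$ takes the point of $\Pi_t^-$ at distance $(\min(g(e),\ell_t)-\mu)_+$ from $u$. She keeps this lag until the next slow move, after which she is within $1-\mu$ of the shadow. Call this the *transfer turn*.

If now $e\in X$ and $\varphi(e)\le\nu+\varepsilon$, the Pincer Lemma applies with $\sigma=-$. Otherwise the evader is in $F_t$, or in $X$ with $\varphi(e)>\nu+\varepsilon$. Then $p_3$ steps onto the shadow and guards $\Pi_t^-$.

It remains to move $p_2$ safely from $\Pi_s^-$ to $\Pi_t^+$. There are two cases.

*Case 1: some neck $\gamma_j$ has $|\theta_j|\le\nu$.* The last move was slow, so (1) gives $d(p_2,z_j)\le h(e)+1/2+2\nu$. Thus in the transfer turn, $p_2$ watches $z_j$ with $\lambda=h$ and margin $\mu$.

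She walks to $z_j$. She then follows a track that goes from $z_j$ to $v_t$ by a shortest path and continues along $\Pi_t^+$ toward $u$. On this track she approaches the parameter $(h(e)-\mu)_+$ from below and then maintains it. She watches $z_j$ throughout.

The evader starts in $F_t$, or in $X$ strictly on the $u^+$ side of $\gamma_j$. Consider three sets:

- the neck $\gamma_j$;
- the part of $\Pi_t^+$ on its $u^-$ side;
- the part of $\Pi_s^-$ on its $u^+$ side.

Their points have $h\le\nu+\varepsilon$ and lie within $3\nu$ of $z_j$. By Lemma 3.1, he cannot touch them. Since $\Pi_t^-$ and $\Pi_s^+$ are guarded, he remains in $F_t$ or in the part of $X$ on the $u^+$ side of $\gamma_j$.

The shadow on $\Pi_t^+$ has track parameter between $h(e)$ and $h(e)+2\nu$. So once $p_2$ is in position, the next slow move leaves her within $1-\mu$ of this shadow. If the evader is then inside $F_t$, she steps onto the shadow and $F_t$ is held. Otherwise $e\in X$ and $\varphi(e)\ge-\nu-\varepsilon$, so the Pincer Lemma applies with $\sigma=+$.

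*Case 2: every neck has $|\theta_j|>\nu$.* All tips of $X$ then lie in one sector $K=K_j$, with $\theta_j<-\nu$ and $\theta_{j+1}>\nu$. In each turn there is a left guard at coordinate $-h(e)$ and a right guard at coordinate $h(e)$, both on low lanes. Assign $z_j$ to the left guard and $z_{j+1}$ to the right guard. By (1), each guard $q$ and her point $z$ satisfy
$$d(q,z)\le|h(e)-h(z)|+4\varepsilon,\qquad h(z)>\nu.\tag{2}$$

Suppose the evader moves from $e$ to $e'$, where $e'$ is joined to a tip of $X$ by a clear path of length at most 1, and
$$h(e)\le1+\nu/2,\qquad h(e')\le1-\nu/2.\tag{3}$$
Then $h(e)-h(z)\le1-\nu/2$, and $h(z)\le1-\nu/2+d_K(e',z)$. By (2), both guards watch their points with margin $\nu/4$. By Lemma 3.3, he is trapped.

In particular, he is trapped whenever he ends a move within $\nu/2$ of a tip of $X$. The pursuers apply this rule from the transfer turn onward.

Now suppose a later route passes through a tip of $X$, first doing so after length $\tau$. Then $\tau\ge\max(h(e),\nu/2)$, so (3) holds. If the rest of the route is clear, he is trapped. If not, it reaches a point $y\in K$ within $2\varepsilon$ of one of the two points $z$, after a total length of at least $\tau+h(z)-2\varepsilon$. By (2), the corresponding guard satisfies
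$$d(q,y)\le\max(\tau,h(z))+6\varepsilon\le\tau+h(z)-2\varepsilon,$$
so she captures him.

We may therefore assume that he never visits a tip of $X$. Then $p_1$ and $p_3$ alone confine him to $F_t$ and the right part of $X$. So $p_2$ is free to take up a lag of $\mu$ on $\Pi_t^+$ and wait for a slow move. After that move, either he is inside $F_t$ and she completes the hold, or the Pincer Lemma applies with $\sigma=+$. ∎

## 4 Halving Strategy: Proof of Theorem 1.2

It remains to show that the chain $F_0,\dots,F_n$ can be traversed in a number of steps that does not depend on $n$.

**Lemma 4.1.** *There is a sequence $0=s_0<s_1<\dots<s_N=n$ with $N\le(2D)^{O(D)}$, in which each consecutive pair either differs by 1 or is a buffered jump.*

*Proof.* We recursively traverse a range $[a,b]$ equipped with a neck system of $A[a,b]$. We begin with $[0,n]$ and the two end necks. A range with one index needs no steps.

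A neck system passes to any subrange by taking subpaths of the necks, and distances between necks can only increase. Define the *rank* of a range as its number of necks, other than the two ends, plus $\lfloor\min_{a\le j\le b}\ell_j/\varepsilon\rfloor$. Every neck meets $\Pi_a$, which has length at most $2H$. So the rank is at most $3H/\varepsilon$.

Let $\alpha$ and $\beta$ be the first and last low indices of $[a,b]$. The ranges before $\alpha$ and after $\beta$ contain no low index, so they have higher rank.

Work in $A[\alpha,\beta]$. Call two indices *linked* if a clear path of length at most $\Lambda$ joins their lanes. Let $\alpha'$ be the largest index linked to $\alpha$, or $\alpha$ if there is none. Let $\beta'$ be the smallest index linked to $\beta$, or $\beta$ if there is none.

Suppose $\alpha'>\alpha$, and parametrize a linking path by arclength. It meets every lane $\Pi_j$ with $\alpha\le j\le\alpha'$, and the first meeting times $\tau_j$ are nondecreasing. Group these indices by the value of $\lfloor\tau_j/\varepsilon\rfloor$. This gives at most $\Lambda/\varepsilon+1$ subranges. The strip of each is crossed by a clear subpath of length at most $\varepsilon$, which supplies a new neck. So each of these subranges has higher rank. We treat $[\beta',\beta]$ in the same way, discarding any indices already covered.

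Finally, consider the indices strictly between $\alpha'$ and $\beta'$. If none is low, they form a range of higher rank. Otherwise let $s$ and $t$ be the first and last low ones. The parts before $s$ and after $t$ have higher rank. A clear path from $A[s,t]$ to $\Pi_\alpha$ meets $\Pi_s$, and one to $\Pi_\beta$ meets $\Pi_t$. Since $s>\alpha'$ and $t<\beta'$, any such path is longer than $\Lambda$. Hence either $s=t$, or $s<t$ is a buffered jump.

We have split $[a,b]$ into at most one buffered jump and $O(\Lambda/\varepsilon)=O(D)$ ranges of higher rank, joined by unit steps. The recursion has depth $O(D)$, which gives the bound. ∎

**Proof of Theorem 1.2.** After $O(D)$ turns, the pursuers hold a territory of weight at most $k+1$.

Given a held territory of weight $w\ge1$, they follow the sequence of Lemma 4.1. They use Lemma 1.7 for unit steps and Lemma 3.5 for buffered jumps. Each step takes $O(D)$ turns. It captures the evader, or reaches the next disc of the sequence, or yields a held territory of weight at most $w/2$. If they reach $F_n$, one more use of Lemma 1.7 yields such a territory.

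So the weight is halved every $(2D)^{O(D)}$ turns. It reaches zero after $O(\log(k+2))$ halvings, and Lemma 1.6 completes the capture. Lemma 1.4 transfers the bound to $\mathcal D$. ∎

**Proof of Proposition 1.3.** Put $L=\lfloor D/6\rfloor\ge2$ and $n=\lfloor\log_4(k/2)\rfloor\ge2$. Take a complete 4-ary tree of depth $n$ with edges of length $L$. Join an extra vertex to every tree vertex by an edge of length $2L$. This graph is planar, has diameter at most $5L$, and has fewer than $2\cdot4^n\le k$ bounded faces.

The evader starts at a child of the root that is at distance at least 2 from all three pursuers. Suppose he is at a non-leaf tree vertex $x$ with this property. After the pursuers move, each is at distance at least 1 from $x$.

No pursuer is then at distance less than $L+1$ from two children of $x$. Indeed, her shortest paths to them would avoid $x$, and a path between two children that avoids $x$ has length at least $4L\ge2L+2$. So some child is at distance at least $L+1$ from all three pursuers. The evader runs there in $L$ moves, and he is at distance at least 2 from every pursuer after each move. In this way he keeps distance at least 1 for $(n-1)L=\Omega(D\log k)$ turns.

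Draw the graph with polygonal edges of the prescribed lengths, and take a thin polygonal neighborhood of the drawing. As its width tends to zero, its metric converges to that of the graph. The simulation in Lemma 1.4 then gives the claim for a sufficiently thin neighborhood. ∎

## 5 Conclusion

In planar domains of bounded diameter, three pursuers achieve colocation in time logarithmic in the number of obstacles, and this order is optimal. With a fixed positive capture radius, the dependence on the diameter is also polynomial.

We have not determined the correct dependence on $D$ for colocation. The exponential factor in Theorem 1.2 comes only from Lemma 4.1, since each individual jump takes $O(D)$ turns. It would be interesting to know whether $D^{O(1)}\log(k+2)$ turns suffice, or even $O(D\log(k+2))$ turns, which would match Proposition 1.3.

## References

[1] M. Abrahamsen, J. Holm, E. Rotenberg and C. Wulff-Nilsen, Best laid plans of lions and men, arXiv:1703.03687.

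[2] M. Aigner and M. Fromme, A game of cops and robbers, *Discrete Appl. Math.* 8 (1984), 1–12.

[3] L. Berry, A. Beveridge, J. Butterfield, V. Isler, Z. Keller, A. Shine and J. Wang, Line-of-sight pursuit in monotone and scallop polygons, arXiv:1508.07603.

[4] A. Beveridge and Y. Cai, Two-dimensional pursuit-evasion in a compact domain with piecewise analytic boundary, arXiv:1505.00297.

[5] D. Bhadauria, K. Klein, V. Isler and S. Suri, Capturing an evader in polygonal environments with obstacles: the full visibility case, *Int. J. Robotics Research* 31 (2012).

[6] M. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*, Springer, 1999.

[7] P. Erdős and R. Rado, Intersection theorems for systems of sets, *J. London Math. Soc.* 35 (1960).

[8] S. González Hermosillo de la Maza and B. Mohar, Guarding isometric subgraphs and Cops and Robber in planar graphs, arXiv:2406.01068.

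[9] F. Lehner, On the cop number of toroidal graphs, *J. Combin. Theory Ser. B* 151 (2021).

[10] R. Lipton and R. Tarjan, A separator theorem for planar graphs, *SIAM J. Appl. Math.* 36 (1979).

[11] B. Mohar, The game of Cops and Robber on geodesic spaces, arXiv:2205.11633.

[12] P. Pisantechakool and X. Tan, On the capture time of cops and robbers game on a planar graph, *Proc. COCOA*, 2016.

[13] Z. Zhou, J. Shewchuk, D. Stipanović, H. Huang and C. Tomlin, Smarter lions: efficient cooperative pursuit in general bounded arenas, *SIAM J. Control Optim.* 58 (2020).
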